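# THE TYPICAL ACCURACY OF STABLE POLYHEDRAL SIGMA-DELTA SCHEMES ON FRAME PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev duals recover a vector from the output of a stable $r$th order Sigma-Delta ($\Sigma\Delta$) scheme with error $\mathcal O(N^{-r})$, where $N$ is the frame size. We show that for most vectors the output contains one more order of accuracy. The alphabet is assumed to lie in an arithmetic progression, and the quantization rule to be decided by finitely many affine inequalities. This includes the one-bit Daubechies–DeVore schemes of every order. The frames are sampled from a piecewise-$C^1$ path that is bounded away from zero and satisfies a turning condition, which is automatic for analytic paths in dimension at least two. Then, outside a set of inputs whose measure tends to zero, every consistent reconstruction has error at most $N^{-r-1}e^{C\sqrt{\log N}}$. No decoder improves the exponent $r+1$. The quantizer may overload, and no noise model, dither, or hypothesis on the invariant set is used.

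## 1. Introduction

A quantizer is judged by how well a signal can be recovered from its output. $\Sigma\Delta$ schemes are attractive because recovery can be very accurate even when each sample is replaced by a single bit. Daubechies and DeVore [5] constructed stable one-bit schemes of every order $r$ and proved that their error decays like the $r$th power of the sampling step. Benedetto, Powell and Yılmaz [1] brought $\Sigma\Delta$ quantization to finite frames. Blum, Lammers, Powell and Yılmaz [2] then introduced Sobolev duals, and showed that every stable $r$th order scheme achieves error $\mathcal O(N^{-r})$ on frames of size $N$ sampled from a piecewise-$C^1$ path. Faster rates are available if the order grows with $N$, see [15]. Here the scheme is fixed.

The Sobolev dual uses only the boundedness of the state variables, so one may ask how much more the output determines. Nonlinear decoders were studied early on by Hein and Zakhor [13] and by Thao and Vetterli [17]. On the basis of simulations and a model for the quantizer error, Thao and Vetterli predicted mean squared error of order $N^{-2r-2}$ for *consistent* estimates, meaning estimates that produce the same output as the signal. They proved lower bounds of this order for classical architectures [18]. For independent uniform noise and random frames, the gain from consistency is established in [16].

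Rigorous improvements of the exponent $r$ for an actual scheme have needed special structure. They concern first order schemes [1, 8, 9], multibit schemes that never overload, with special inputs [12], or constant inputs [10, 11]. The obstacle is described by Güntürk and Thao [11]. Modulo a lattice, the state is an explicit function of the input. The state itself is one of several points with that residue, and which one occurs may depend on the whole past. For an irrational constant input the attractor is a finite union of tiles, and the error analysis in [11] assumes that there is just one. We know of no earlier improvement of the exponent $r$ for overloaded schemes of order $r\ge2$ with time-varying input. This is the situation of the usual one-bit schemes.

**Overview.** The main results, Theorems 6.1 and 7.1, determine the typical error exponent for all stable *polyhedral* schemes. These are the schemes whose alphabet lies in an arithmetic progression and whose rule is decided by finitely many affine inequalities. Suppose that the frame path is piecewise $C^1$, bounded away from zero, and *turning* (Definition 2.2). If $x$ is uniformly distributed in a ball on which the scheme is stable, then every consistent decoder satisfies

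$$\mathbb P\big(\|x-\tilde x\|>TN^{-r-1}\big)\le e^{C\sqrt{\log N}}\,T^{-c},\qquad T\ge 1,$$

while every decoder, consistent or not, satisfies

$$\mathbb P\big(\|x-\tilde x\|\le \varepsilon N^{-r-1}\big)\le C\varepsilon^d .$$

This confirms the exponent predicted in [17] for the typical error. We do not prove the predicted order for the mean squared error. Without the turning condition, the first bound holds with $r+\frac12$ in place of $r+1$.

The proof never identifies the state. It counts all state trajectories with the given residues that can be thickened to a tube without changing their output. A second moment estimate shows that many long thin tubes force either wider tubes or a larger number of coexisting tubes. Both the width and this number are bounded, so long tubes are rare.

Section 2 discusses frame paths and Section 3 discusses $\Sigma\Delta$ schemes. Section 4 defines the tubes, which we call lifts, and Section 5 bounds their probability. Section 6 proves the upper bound. Section 7 gives the lower bound and treats mean errors. Two measure estimates are proved in the Appendix.

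Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$, and $|\cdot|$ denotes the maximum norm of other vectors or the Lebesgue measure of a set. Positive constants $c,C$ may depend on the scheme, the path and the ball of inputs, but not on $N$. In proofs, $N$ is assumed large.

## 2. Frame paths

**Definition 2.1.** A *frame path* is a function $E:[0,1]\to\mathbb R^d$ such that:

(i) $E$ is $C^1$ off a finite set of *breakpoints*, which includes $0$ and $1$, and $E,E'$ have one-sided limits at these points;

(ii) the components of $E$ are linearly independent in $L^2[0,1]$;

(iii) $\inf_t\|E(t)\|>0$.

This is the setting of [2] with (iii) added. For large $N$, the vectors $\{E(n/N)\}_{n=1}^N$ form a frame for $\mathbb R^d$.

Fix $r\ge1$. Let $G_0=E$, $G_j(t)=\int_0^tG_{j-1}$, and $G=G_r$. Then $G$ is Lipschitz, $G(0)=0$, and the values of $G$ span $\mathbb R^d$. The discrete counterparts are $g_n^0=E(n/N)$ and $g_n^j=\sum_{m=1}^ng_m^{j-1}$. Comparing sums with integrals, as in the Appendix of [2], gives

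$$g_n^j=N^jG_j(n/N)+\mathcal O(N^{j-1}),\qquad 1\le j\le r. \tag{2.1}$$

**Definition 2.2.** A time $t$ is *turning* if it is not a breakpoint and $G(t),G'(t)$ are linearly independent. The path is *turning* if the values of $G$ at turning times span $\mathbb R^d$.

**Example 2.3.** Every real analytic frame path with $d\ge2$ is turning. Indeed, if $G\wedge G'$ vanished identically, then $G$ would lie on a line. So all but finitely many times are turning. This covers the roots-of-unity frames and the harmonic frames, and hence oversampled trigonometric polynomials.

**Example 2.4.** The repetition path of [2] equals the $j$th standard basis vector on the $j$th of $d$ equal subintervals. It is turning when $d\ge2$. On each subinterval after the first, $G$ is a polynomial of nonconstant direction, and the vectors $G(j/d)$, $1\le j\le d$, form a basis.

For $0<\kappa\le1$, call $t$ *$\kappa$-regular* if its distance from the breakpoints is at least $\kappa$ and $\|G_j(t)\|\ge\kappa$ for $1\le j\le r$.

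**Lemma 2.5.** *The times that are not $\kappa$-regular have measure at most $C\kappa^{1/r}$.*

*Proof.* Divide $[0,1]$ into finitely many intervals, inside each of which some component of $E$ is continuous and at least $c$ in modulus. Apply to that component of $G_j$ the standard sublevel estimate [3]: if $f\in C^j$ and $|f^{(j)}|\ge c$ on an interval, then $|\{|f|\le\kappa\}|\le C_j(\kappa/c)^{1/j}$. $\square$

## 3. Sigma-Delta quantization of finite frame expansions

Let $L$ be the $r\times r$ lower triangular matrix of ones, and let $\mathbf 1=(1,\dots,1)\in\mathbb Z^r$. Given a finite alphabet $\mathcal A$ and a rule $Q:\mathbb R^{r+1}\to\mathcal A$, the associated $r$th order scheme acts on the coefficients $y_n=\langle x,E(n/N)\rangle$ by

$$q_n=Q(y_n,u_{n-1}),\qquad u_n=Lu_{n-1}+(y_n-q_n)\mathbf 1,\qquad u_0=0. \tag{3.1}$$

This is the scheme (3.2) of [2] in vector form. Fix a closed ball $B\subset\mathbb R^d$ centered at $0$, with normalized Lebesgue measure $\mathbb P$. The scheme is *stable on $B$* if $|u_n|$ is bounded uniformly in $x\in B$, $N$, and $n\le N$.

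**Definition 3.1.** The scheme is *polyhedral* if $\mathcal A$ lies in an arithmetic progression and the value of $Q$ is determined by the signs ($-$, $0$ or $+$) of finitely many affine functions.

**Example 3.2.** The one-bit schemes of [5] use nested signs,

$$q_n=\operatorname{sign}\Big(y_n+u^1_{n-1}+M_1\operatorname{sign}\big(u^2_{n-1}+\cdots+M_{r-1}\operatorname{sign}(u^r_{n-1})\cdots\big)\Big),$$

and are polyhedral. So is every linear rule, in which $q_n$ is the element of a uniform alphabet nearest to an affine function of $(y_n,u_{n-1})$. Stable one-bit examples are given in [19].

Write $q(x)=(q_1,\dots,q_N)$. A *decoder* is any map $q(x)\mapsto\tilde x\in\mathbb R^d$. It is *consistent* if $\tilde x\in B$ and $q(\tilde x)=q(x)$. The error of every consistent decoder is at most

$$\operatorname{Err}_N(x)=\sup\{\|x-x'\|:\ x'\in B,\ q(x')=q(x)\}.$$

For a stable scheme, Theorem 5.4 of [2] states that the Sobolev dual reconstruction from $q(x)$ is within $\mathcal O(N^{-r})$ of $x$, uniformly on $B$. Applying it to $x$ and $x'$ gives

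$$\operatorname{Err}_N(x)\le C_*N^{-r},\qquad x\in B. \tag{3.2}$$

From now on the scheme is polyhedral and stable on $B$. After rescaling, and subtracting one constant from all $y_n$ and $q_n$, we may assume that $\mathcal A\subset\mathbb Z$.

Following [11], we separate the state into an explicit part and an integer part. Index the coordinates of $\mathbb R^{r+1}$ by $0,\dots,r$, and identify $k\in\mathbb Z^r$ with $(0,k)$. Define $z_n=z_n(x)\in\mathbb R^{r+1}$ by $z_0=0$ and

$$z_n^0=y_n,\qquad z_n^j=z_{n-1}^j+z_n^{j-1},\quad 1\le j\le r. \tag{3.3}$$

This makes sense for all $x\in\mathbb R^d$, and

$$z(x+h)=z(x)+[h],\qquad\text{where } [h]_n=(\langle h,g_n^j\rangle)_{j=0}^r .$$

The vector $v_n=(y_n,Lu_{n-1}+y_n\mathbf 1)$ is an invertible linear function of $(y_n,u_{n-1})$. Hence (3.1) becomes

$$v_n=z_n-k_n,\qquad q_n=\rho(v_n),\qquad k_{n+1}=L(k_n+q_n\mathbf 1),\qquad k_1=0, \tag{3.4}$$

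with $k_n\in\mathbb Z^r$ and a polyhedral rule $\rho$. Choose an integer $K$ such that every $v_n$ lies in $\Omega=(-K,K)^{r+1}$. Redefine $\rho$ outside $\Omega$ to be a symbol that is not in $\mathcal A$. The new $\rho$ is still determined by the signs of finitely many affine functions, and (3.4) is unaffected. The bounded sets of inputs and parameters that occur below are semialgebraic, and so measurable.

## 4. Lifts

Write $v=(\bar v,v^r)$, and call $\bar v$ the *base* and $v^r$ the *height* of $v$. Let $e=(0,\dots,0,1)$. We also write $e$ for the constant sequence with this value.

Normalize the affine functions that determine $\rho$ and involve the height as $v^r-\varphi(\bar v)$, with $\varphi$ in a finite set $\Phi$. Let $K_0\ge1$ be a Lipschitz constant for all $\varphi\in\Phi$. Let $\Lambda$ consist of the remaining nonconstant defining functions, together with all nonconstant differences $\varphi-\varphi'$. Put

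$$V=\{p\in[-K-1,K+1]^r:\ f(p)=0\text{ for some }f\in\Lambda\}+(\{0\}\times\mathbb Z^{r-1}).$$

A point $z\in\mathbb R^{r+1}$ is *$\delta$-safe* if $\operatorname{dist}(\bar z,V)>\delta$. This property does not depend on the height, and it is invariant under $\mathbb Z^r$.

**Lemma 4.1.** *Suppose that $|\bar v|\le K$, that $|\bar v-\bar v'|\le\delta\le1$, and that $v$ or $v'$ is $\delta$-safe. Then there is an increasing piecewise linear bijection $\iota$ of $\mathbb R$ such that $|\iota(s)-s|\le K_0\delta$ and $\rho(\bar v,s)=\rho(\bar v',\iota(s))$ for all $s$.*

*Proof.* No member of $\Lambda$ vanishes on the segment from $\bar v$ to $\bar v'$. So these functions have the same signs at both ends, and the members of $\Phi$ have the same strict order at both ends. Let $\iota$ send each $\varphi(\bar v)$ to $\varphi(\bar v')$, interpolate linearly, and extend with slope one. $\square$

In the next definition $z$ is any sequence in $\mathbb R^{r+1}$.

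**Definition 4.2.** Let $\ell\ge0$ and $w>0$. An *$(\ell,w)$-lift* of $z$ at time $n$ is a sequence $(k_m,q_m)\in\mathbb Z^r\times\mathcal A$, indexed by $|m-n|\le\ell$, such that $k_{m+1}=L(k_m+q_m\mathbf 1)$ and

$$\rho(z_m-k_m+se)=q_m\quad\text{for almost every } s\in[-w,w].$$

We denote by $F(z,n;\ell,w)$ the set of values $k_n$ taken by such lifts.

Since $z_n-k_n\in\overline\Omega$, we always have $\#F\le M:=(2K+1)^r$.

**Lemma 4.3.** *The sets $F$ have the following properties.*

(i) *They decrease in $\ell$ and $w$, and $F(z,n;\ell,w)\subset F(z+se,n;\ell,w-|s|)$ for $|s|<w$.*

(ii) *If $n-\ell\le n'\le n$, then $\#F(z,n';\ell-(n-n'),w)\ge\#F(z,n;\ell,w)$.*

(iii) *The number $\#F$ is unchanged if $z$ and $n$ are shifted together in time, or if $L^{m-n}k$ is added to each $z_m$, where $k\in\mathbb Z^r$. In particular it is unchanged by $z\mapsto z+e$.*

(iv) *Suppose that for each $|m-n|\le\ell$, one of $z_m,z_m'$ is $\delta$-safe, their bases differ by at most $\delta\le1$, and their heights differ by at most $w/2-K_0\delta$. Then $F(z,n;\ell,w)\subset F(z',n;\ell,w/2)$.*

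*Proof.* Parts (i) and (iii) follow from the definition and the identity $Le=e$. In a lift, $k_m$ determines $q_m$ and therefore $k_{m+1}$. Thus lifts that differ at time $n$ differ at all earlier times, which gives (ii). Part (iv) follows from Lemma 4.1 applied to $z_m-k_m$ and $z'_m-k_m$. $\square$

The next lemma says that where the number of small lifts is constant, they join up to form large ones.

**Lemma 4.4.** *Let $\lambda\ge1$, $\omega>0$ and $\nu\ge1$. Suppose that for all $|m-n|\le\ell$ and $|s|\le w$,*

$$\#F(z+se,m;2\lambda,2\omega)\ge\nu\qquad\text{and}\qquad\#F(z+se,m;\lambda,\omega)\le\nu .$$

*Then $\#F(z,n;\ell,w)\ge\nu$.*

*Proof.* Call the two sets $F'(m,s)$ and $F(m,s)$. The first is contained in the second, so they are equal and have $\nu$ elements. If $|s-s'|\le\omega$, then $F'(m,s)\subset F(m,s')$. Hence $F(m,s)=F_m$ does not depend on $s\in[-w,w]$.

Let $k\in F_m$. Near each point of $[-w,w]$, the function $s\mapsto\rho(z_m-k+se)$ agrees almost everywhere with an element of $\mathcal A$. So it agrees almost everywhere on $[-w,w]$ with a single element $q_m(k)$.

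A $(2\lambda,2\omega)$-lift at one time restricts to a $(\lambda,\omega)$-lift at either neighboring time. Used forward, this shows that $k\mapsto L(k+q_m(k)\mathbf 1)$ maps $F_m$ into $F_{m+1}$. Used backward, it shows that the map is onto, and hence bijective. The orbits of these bijections are $\nu$ lifts with distinct values at time $n$. $\square$

## 5. The probability of a long lift

In this section $z$ is a random sequence indexed by the integers in an interval $J$ of length at most $N$. Constants may also depend on the number $\Gamma$ below.

**Definition 5.1.** The sequence $z$ is *admissible* on $J$, with constant $\Gamma$, if the following hold.

(A1) It satisfies the recursion (3.3), with $|y_{m+1}-y_m|\le\Gamma/N$.

(A2) Each $y_m$ has a density bounded by $\Gamma$, and $\mathbb P(z_m\text{ is not }\delta\text{-safe})\le\Gamma\delta$ for all $\delta>0$.

(A3) There are deterministic sequences $\alpha,\beta$ in $\mathbb R^{r+1}$ such that, with $\tau_m=\beta_m^r/\alpha_m^r$,

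$$\tfrac12\le\alpha_m^r\le2,\qquad|\alpha^r_{m+1}-\alpha^r_m|\le\Gamma/N,\qquad|\bar\alpha_m|\le\Gamma/N,$$

$$\tfrac12\le\tau_{m+1}-\tau_m\le2,\qquad|\tau_m|\le\Gamma N,\qquad|\bar\beta_m|\le\Gamma .$$

Moreover, for all $a,b\in\mathbb R$ and every Borel set $\mathcal E$ of sequences with $\mathcal E+e=\mathcal E$,

$$|\mathbb P(z+a\alpha+b\beta\in\mathcal E)-\mathbb P(z\in\mathcal E)|\le\Gamma(|a|/N+|b|).$$

Thus the heights can be raised and tilted with little effect on probabilities. For admissible $z$, define

$$P_\nu(\ell,w)=\sup\big\{\mathbb P(\#F(z,n;\ell,w)\ge\nu):\ [n-4\ell,n+4\ell]\subset J\big\},$$

with $\sup\emptyset=0$. Note that $P_{M+1}=0$. We want to show that $P_1$ is small once $\ell$ is slightly larger than $1/w$. We begin with much larger $\ell$.

We use the following form of Weyl's theorem, which is a consequence of the torus case of [6, Theorem 2.9]. Let $p(j)=\sum_{i=0}^rp_i\binom ji$ with $p_i\in\mathbb R^r$, and let $0<\varepsilon<\frac12$. If $p(1),\dots,p(H)$ are not $\varepsilon$-dense modulo $\mathbb Z^r$, then some $\xi\in\mathbb Z^r\setminus\{0\}$ satisfies

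$$|\xi|\le\varepsilon^{-C_r},\qquad\operatorname{dist}(\langle\xi,p_i\rangle,\mathbb Z)\le\varepsilon^{-C_r}H^{-i},\quad1\le i\le r. \tag{5.1}$$

**Lemma 5.2.** *There is a constant $D_0\ge1$ such that $P_1(\ell,w)\le Cw$ whenever $0<w\le1$ and $w^{-D_0}\le\min(\ell,N)$.*

*Proof.* We may assume that $w$ is small. With a large constant $D=D(r)$, put

$$\ell_i=w^{-D^{2M-i}},\qquad w_i=2^{-i}w\qquad(0\le i\le2M),\qquad D_0=(r+6)D^{2M}.$$

Fix $n$. A lift can exist only if $|y_n|\le K$. By (A2), after discarding an event of probability $\mathcal O(w)$ we may assume that

- $\operatorname{dist}(jy_n,\mathbb Z)\ge wj^{-2}$ for all $j\ge1$;
- $z_m$ is $w(1+|m-n|)^{-2}$-safe for all $|m-n|\le\ell_0$.

Let $\nu_i(s)=\#F(z+se,n;\ell_i,w_i)$. We claim that

$$\nu_{i+1}(s)\ge\nu_i(s_0)\qquad\text{for all } s,s_0\in\mathbb R. \tag{5.2}$$

Write $\lambda=\ell_{i+1}\ge1/w$, so that $\ell_i=\lambda^D$, and let $\varepsilon=\lambda^{-r-5}$. Let $z^*$ solve the recursion (3.3) with constant input $y_n$ and $z_n^*=z_n$. The entries of $L^j$ are $\mathcal O((1+|j|)^{r-1})$ for $j\in\mathbb Z$. So (A1) and $N\ge\ell_0^{r+6}$ give

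$$|z_m-z_m^*|\le C\ell_0^{r+1}/N\le C\lambda^{-5},\qquad|m-n|\le\ell_0 .$$

Let $p(j)$ consist of the coordinates $1,\dots,r$ of $z^*_{n-j}$. Its $a$th coordinate is a polynomial in $j$ of degree $a$, with leading coefficient $\pm y_n/a!$. If $\xi$ satisfies (5.1) and $\xi_a$ is its last nonzero entry, then $\langle\xi,p_a\rangle=\pm\xi_ay_n$. This forces $H\le\varepsilon^{-3C_r}/w$. For large $D$, the points $p(j)$ with $1\le j\le\ell_i/2$ are therefore $\varepsilon$-dense modulo $\mathbb Z^r$.

Choose $n'\in[n-\ell_i/2,n]$ and $k\in\mathbb Z^r$ with $|z^*_{n'}+s_0e-k-z_n^*-se|\le\varepsilon$. Differences of solutions with equal inputs evolve by $L$, so

$$|(z_{n'+j}+s_0e-L^jk)-(z_{n+j}+se)|\le C\lambda^{-5},\qquad|j|\le\lambda .$$

The points $z_{n+j}$ are $\frac14\lambda^{-3}$-safe. Parts (ii), (iii) and (iv) of Lemma 4.3 now give (5.2).

Put $\mu_i=\max_s\nu_i(s)$, a nondecreasing sequence. Suppose that $\mu_{i+2}=\mu_i\ge1$. By (5.2), $\nu_{i+1}(s)\ge\mu_i\ge\nu_{i+2}(s)$ for every real $s$. Lemma 4.4, with $\lambda=\ell_{i+2}$ and $\omega=w_{i+2}$, then produces a $(0,2K)$-lift. This is impossible because $\Omega$ has height $2K$. Hence $\mu_0\ge1$ would imply $\mu_{2M}\ge M+1$, and we conclude that $\mu_0=0$. $\square$

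To reach shorter lifts we need a fact about lines in the plane. Let $S\ge4$, and let $Z\subset[0,S]^2$ be semialgebraic. Regard $(a,b)\in Z$ as the line $\sigma\mapsto a+b\sigma$, and set

$$U=\{(\sigma,p)\in\mathbb R^2:\ |a+b\sigma-p|\le1\text{ for some }(a,b)\in Z\},$$

$$Y_W(\sigma)=\{p:\ [\sigma-W/S,\sigma+W/S]\times[p-W,p+W]\subset U\}.$$

Sums over $W$ will run over the powers of two in $[\frac12,\sqrt S]$. The following lemma is proved in the Appendix.

**Lemma 5.3.** *With an absolute constant $C$,*

$$\frac{|Z|}{S^2}\le C\sum_W\Big(\frac{W^2}S\Big)^{1/4}\frac1S\int_0^1|Y_W(\sigma)|\,d\sigma .$$

**Lemma 5.4.** *Let $c_0=10^{-3}$. If $S$ is sufficiently large, $\ell\ge S^2$, $0<w\le1$ and $\nu\ge1$, then*

$$P_\nu(\ell,w)\le C\sum_W\Big(\frac{W^2}S\Big)^{1/4}P_\nu\Big(\frac{c_0W\ell}S,c_0Ww\Big)+CS\,P_{\nu+1}\Big(\frac{c_0\ell}S,c_0w\Big)+CSw .$$

*Proof.* (i) Fix $n$ with $[n-4\ell,n+4\ell]\subset J$, so that $\ell\le N$. Put

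$$n_1=n-\lceil\ell/4\rceil,\qquad\sigma_m=4(\tau_{n_1}-\tau_m)/\ell,\qquad w_m=w\alpha_m^r/10 .$$

The numbers $\sigma_m$ decrease in steps between $2/\ell$ and $8/\ell$, and $w/20\le w_m\le w/5$. For $|a|,|b|\le3S$, let

$$z^{a,b}=z+\frac w{10}\Big(a\alpha+\frac{4b}\ell(\tau_{n_1}\alpha-\beta)\Big).$$

The height of $z_m^{a,b}-z_m$ is $w_m(a+b\sigma_m)$. By (A3), the bases of any two of these sequences differ by at most $\delta=CSw/\ell\le Cw/S$. Also, replacing $z$ by $z^{a,b}$ changes the probability of any event $\{\#F\ge\nu'\}$ by $\mathcal O(Sw/\ell)$.

Let $\mathcal G$ be the event that $z_m$ is $2\delta$-safe for all $|m-n|\le\ell$. Its complement has probability $\mathcal O(Sw)$, and on $\mathcal G$ all the corresponding points $z_m^{a,b}$ are $\delta$-safe. Consider the random set

$$Z=\{(a,b)\in[0,S]^2:\ \#F(z^{a,b},n;\ell,w)\ge\nu\}.$$

Then $\mathbb P(\#F(z,n;\ell,w)\ge\nu)\le S^{-2}\,\mathbb E(1_{\mathcal G}|Z|)+CSw$. For $\sigma\in[0,1]$ we have $Y_W(\sigma)\subset[-1,2S+1]$. By Lemma 5.3 and Fubini's theorem, it suffices to prove for fixed $W,\sigma,p$ in these ranges that

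$$\mathbb P\big(\mathcal G,\ p\in Y_W(\sigma)\big)\le P_\nu\Big(\frac{c_0W\ell}S,c_0Ww\Big)+CS\,P_{\nu+1}\Big(\frac{c_0\ell}S,c_0w\Big)+Cw. \tag{5.3}$$

(ii) Choose an integer $m\in[n_1-\ell/2,n_1]$, depending only on $\sigma$, with $|\sigma_m-\sigma|\le8/\ell$. Put $\lambda=2c_0\ell/S$. For large $S$ we have $\lambda\ge2$, and all indices used below lie in $[n-0.9\ell,n-0.1\ell]$.

Assume that $\mathcal G$ holds and that $p\in Y_W(\sigma)$. Let

$$|m'-m|\le c_0W\ell/S,\qquad|s|\le c_0Ww. \tag{5.4}$$

Then $|\sigma_{m'}-\sigma|\le W/S$ and $|s/w_{m'}|\le W$. So there is $(a,b)\in Z$ with $|a+b\sigma_{m'}-p-s/w_{m'}|\le1$. For $|i-m'|\le2\lambda$, the heights of $z_i^{a,b}$ and $z_i^{p,0}+se$ differ by

$$
\begin{aligned}
|w_i(a+b\sigma_i-p)-s|&\le w_i+w_iS|\sigma_i-\sigma_{m'}|+|s|\,|w_i/w_{m'}-1|\\
&\le\tfrac15w(1+32c_0)+CwS^{-1/2}\le w/4 .
\end{aligned}
$$

Parts (ii) and (iv) of Lemma 4.3 give $\#F(z^{p,0}+se,m';2\lambda,w/2)\ge\nu$ for all $m',s$ in (5.4).

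(iii) By Lemma 4.4, either

$$\#F(z^{p,0},m;c_0W\ell/S,c_0Ww)\ge\nu, \tag{5.5}$$

or $\#F(z^{p,0}+se,m';\lambda,w/4)\ge\nu+1$ for some $m',s$ in (5.4).

In the second case, let $m''$ be the largest multiple of $\lfloor\lambda/2\rfloor$ not exceeding $m'$, and choose $j\in\frac12\mathbb Z$ with $|j-s/w_{m''}|\le\frac14$. Within distance $\lambda/2$ of $m''$, the heights of $z^{p+j,0}$ and $z^{p,0}+se$ differ by at most $w/20+CwS^{-1/2}$. The same two parts of Lemma 4.3 give

$$\#F(z^{p+j,0},m'';c_0\ell/S,w/8)\ge\nu+1. \tag{5.6}$$

The pair $(m'',j)$ belongs to a deterministic set with $\mathcal O(S)$ elements. Add the probabilities of (5.5) and of these events (5.6), and use (A3) to return to $z$. The total cost of doing so is $\mathcal O(S^2w/\ell)=\mathcal O(w)$. This proves (5.3). $\square$

We now iterate. The role of $\nu$ resembles that of the rank in the nondivergence estimates of Kleinbock and Margulis [14].

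**Theorem 5.5.** *If $z$ is admissible, $N^{-2}\le w\le1$ and $\ell>0$, then*

$$P_1(\ell,w)\le e^{C\sqrt{\log N}}\min(\ell w,1/w)^{-c}.$$

*Proof.* Put $S=e^{\sqrt{\log N}}$, $\theta=1/(2D_0)$ and $A=\min(\ell w,1/w)^{1/2}$, so that $A\le N$. We may assume that $A^\theta\ge S^4$, since otherwise the bound is trivial. By monotonicity we may replace $\ell$ by $A/w$.

We describe a pair $(\ell',w')$ by its ratio $\ell'/w'$ and its area $\ell'w'$. Let $R_i=Aw^{-2}S^{-i}$. Then $A^5\le R_0\le N^5$. Let $I$ be the largest integer with $R_I\ge A^{1+\theta}$, so that $0\le I\le5\sqrt{\log N}$. For $0\le i\le I$, define

$$\Psi_\nu(i)=\sup_{0<A'\le A}(A'/A)^{1/8}P_\nu(\ell',w'),\qquad\ell'=\sqrt{A'R_i},\quad w'=\sqrt{A'/R_i}.$$

The values $A'\le A^{1-\theta}$ contribute at most $A^{-\theta/8}$. For the other values,

$$\ell'\ge A\ge S^2,\qquad w'\le A^{-\theta/2}.$$

When $i=I$, these values also satisfy $w'\ge A^{-\theta}S^{-1/2}\ge A^{-1/D_0}$. Lemma 5.2 applies and gives $\Psi_\nu(I)\le CA^{-\theta/8}$.

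When $i<I$, apply Lemma 5.4. The pairs on its right side have ratio $R_{i+1}$ and areas $c_0^2W^2A'/S\le A$, with $W=1$ in the term containing $P_{\nu+1}$. Since $\sum_W(W^2/S)^{1/8}\le C$,

$$\Psi_\nu(i)\le C\Psi_\nu(i+1)+CS^2\Psi_{\nu+1}(i+1)+CSA^{-\theta/8}.$$

Recall that $\Psi_{M+1}=0$. The sum $\Psi(i)=\sum_{\nu=1}^MS^{2\nu}\Psi_\nu(i)$ therefore satisfies

$$\Psi(i)\le C\Psi(i+1)+CS^{2M+1}A^{-\theta/8}.$$

Hence $P_1(\ell,w)\le\Psi(0)\le C^{I+1}S^{2M+1}A^{-\theta/8}\le e^{C\sqrt{\log N}}A^{-\theta/8}$. $\square$

## 6. Signal reconstruction in $\Sigma\Delta$ quantization with consistent estimates

**Theorem 6.1.** *Let $E$ be a frame path as in Definition 2.1, and let an $r$th order polyhedral scheme be stable on the ball $B$. There are $c,C>0$ such that the following hold for all $N\ge2$ and $T\ge1$.*

(a) $\ \mathbb P\big(\operatorname{Err}_N(x)>TN^{-r-1/2}\big)\le e^{C\sqrt{\log N}}T^{-c}$.

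(b) *If $E$ is turning, then* $\ \mathbb P\big(\operatorname{Err}_N(x)>TN^{-r-1}\big)\le e^{C\sqrt{\log N}}T^{-c}$.

In case (b), taking $T=e^{C'\sqrt{\log N}}$ with $C'$ large gives $\operatorname{Err}_N(x)\le N^{-r-1}e^{C'\sqrt{\log N}}$ outside a set of probability $e^{-\sqrt{\log N}}$.

The proof needs three lemmas. Call an index $m$ *good* if $\|G_j(m/N)\|\ge\frac12N^{-1/8}$ for $1\le j\le r$. The first lemma is proved in the Appendix.

**Lemma 6.2.** *Let $m$ be good and $0<\delta\le1$.*

(i) *The density of $y_m$ is at most $C$, and $\mathbb P(z_m\text{ is not }\delta\text{-safe})\le C\delta$.*

(ii) *Almost surely, $v_m^r\ne\varphi(\bar v_m)$ for all $\varphi\in\Phi$. Moreover,*

$$\mathbb P\Big(z_m\text{ is not }\delta\text{-safe and }\min_{\varphi\in\Phi}|v_m^r-\varphi(\bar v_m)|\le\delta\Big)\le C\delta(\delta+N^{-7/8}).$$

**Lemma 6.3.** *In each of the following cases, all indices in $J$ are good.*

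(a) *Let $t$ be $\kappa$-regular with $\kappa\ge N^{-1/8}$, and let $J=[tN-N^{3/4},tN+N^{3/4}]$. If $s$ is uniform on $[0,1]$ and independent of $x$, then $z(x)+se$ is admissible on $J$, with $\Gamma$ independent of $t,\kappa,N$.*

(b) *Let $t$ be a fixed turning time at which no $G_j$ vanishes. For a sufficiently small fixed $\varepsilon>0$, the sequence $z(x)$ is admissible on $J=[(t-\varepsilon)N,(t+\varepsilon)N]$, with $\Gamma$ independent of $N$.*

The variable $s$ in (a) is only a device of the proof and is never applied to the quantizer.

*Proof.* The functions $G_1,\dots,G_r$ are Lipschitz, so the indices are good. The interval $J/N$ contains no breakpoint, which gives (A1). Lemma 6.2 gives (A2). For (A3), note that translating $x$ by $h$ changes probabilities by $\mathcal O(\|h\|)$.

In (a), let $n=\lfloor tN\rfloor$ and $h=g_n^{r-1}/\|g_n^{r-1}\|^2$. Take $\alpha=e$ and $\beta=[h]-\langle h,g_n^r\rangle e$. By (2.1) and Definition 2.1(iii), $\|h\|\le C$, $|\bar\beta_m|\le C$, and

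$$\tau_n=0,\qquad\tau_{m+1}-\tau_m=\langle h,g^{r-1}_{m+1}\rangle=1+\mathcal O(N^{-1/8}).$$

Adding a real multiple of $e$ does not change the probability of a set with $\mathcal E+e=\mathcal E$. So (A3) holds.

In (b), choose $\xi_1,\xi_2$ biorthogonal to $G(t),G'(t)$. Take $\alpha=[N^{-r}\xi_1]$ and $\beta=[N^{1-r}\xi_2]$. By (2.1), on $J$ we have $|\bar\alpha_m|\le C/N$, $|\bar\beta_m|\le C$, and

$$\alpha_m^r=1+\mathcal O(\varepsilon),\qquad\beta_m^r=\mathcal O(\varepsilon N),\qquad\beta_m^{r-1}=1+\mathcal O(\varepsilon).$$

The increments of the $r$th coordinates are the $(r-1)$st coordinates. Hence $\tau_{m+1}-\tau_m=1+\mathcal O(\varepsilon)$, and (A3) follows. $\square$

Let $\mathcal D(n,w,\zeta)$ be the set of $x\in B$ for which there is $h$ with

$$x+h\in B,\qquad q(x+h)=q(x),\qquad\|h\|\le\zeta N^{-r},\qquad w\le|\langle h,g_n^r\rangle|\le2w .$$

**Lemma 6.4.** *Let $1/N\le w\le1$ and $n=\lfloor tN\rfloor$.*

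(a) *For $t,\kappa$ as in Lemma 6.3(a), and with constants independent of them,*

$$\mathbb P(\mathcal D(n,w,C_*))\le e^{C\sqrt{\log N}}\min(1/w,\kappa w^2N)^{-c}.$$

(b) *For $t$ as in Lemma 6.3(b) and any fixed $C'$,*

$$\mathbb P(\mathcal D(n,w,C'w))\le e^{C\sqrt{\log N}}\min(1/w,wN)^{-c}.$$

*Proof.* Let $\zeta$ be $C_*$ or $C'w$, respectively. With a small constant $c_1$, put

$$\ell=\min(w^{-3/2},c_1\kappa wN)\ \text{ in (a)},\qquad\ell=\min(w^{-3/2},c_1N)\ \text{ in (b)}.$$

We may assume that $w$ is small and $\ell\ge1$. In (a) we have $\ell\le N^{3/5}$, so in both cases $[n-4\ell,n+4\ell]\subset J$. In both cases $\zeta/N\le Cc_1w/\ell$. Below, $m$ ranges over $|m-n|\le\ell$.

Put $\delta=C_1c_1w/\ell$, where $C_1$ is large and is chosen before $c_1$. Let $\mathcal G$ be the set of $x\in B$ for which every $z_m(x)$ is $\delta$-safe. Its complement has probability $\mathcal O(w)$.

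(i) We first show that equal outputs usually give a lift. Suppose that the segment $v_m+[-4w,4w]e$ meets the graphs of two distinct functions $\varphi,\varphi'\in\Phi$. Then $|(\varphi-\varphi')(\bar v_m)|\le8w$. As $w$ is small, $\varphi-\varphi'$ is nonconstant, and $z_m$ is not $Cw$-safe. By Lemma 6.2(ii), this happens for some $m$ with probability at most

$$C\ell w(w+N^{-7/8})\le Cw^{3/8}.$$

Discard these $x$, those outside $\mathcal G$, and the null set on which some $v_m$ lies on a graph.

Let $x\in\mathcal D(n,w,\zeta)$ be a remaining point, with associated vector $h$. The inputs $x$ and $x+h$ have the same $k_m$ in (3.4), so $\rho(v_m+[h]_m)=q_m$. The base of $[h]_m$ has size at most $C\zeta/N\le\delta$, and its height differs from $\langle h,g_n^r\rangle$ by at most $\ell\delta$. For small $c_1$, Lemma 4.1 gives numbers $s_m$, all of one sign, with

$$w/2\le|s_m|\le4w,\qquad\rho(v_m+s_me)=q_m=\rho(v_m).$$

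On $[-4w,4w]$, the function $s\mapsto\rho(v_m+se)$ is locally constant except at one point at most, and that point is not $0$. So it equals $q_m$ almost everywhere between $0$ and $s_m$. Thus $x$ lies in one of the sets

$$\mathcal E_\pm=\{x\in\mathbb R^d:\ F(z(x)\pm\tfrac w4e,n;\ell,w/4)\ne\emptyset\}.$$

(ii) We next bound $\mathbb P(\mathcal E_\pm)$. Let $h_n=g_n^r/\|g_n^r\|^2$. In case (b), let $\kappa$ be a constant for which $t$ is $\kappa$-regular. By (2.1), $[h_n]_m-e$ has base $\mathcal O(1/(\kappa N))$ and height $\mathcal O(\ell/(\kappa N))$.

Take $|s|\le1$ in case (a) and $|s|\le w$ in case (b). Then $\|sh_n\|\le Cw$. The sequences $z(x+sh_n)$ and $z(x)+se$ differ by at most $\delta$ in base and $Cc_1w$ in height. Hence Lemma 4.3(iv), with width $w/4$, applies to them when $x\in\mathcal G$.

In case (b), $x\in\mathcal G\cap\mathcal E_\pm$ therefore implies $F(z(x\pm\frac w4h_n),n;\ell,w/8)\ne\emptyset$.

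In case (a), $x\in\mathcal G$ and $x+sh_n\in\mathcal E_\pm$ imply $F(z(x)+(s\pm\frac w4)e,n;\ell,w/8)\ne\emptyset$. We average over $s\in[0,1]$, using that this last condition has period one in $s$.

In both cases $\mathbb P(\mathcal E_\pm)\le P_1(\ell,w/8)+Cw$, where $P_1$ refers to the corresponding sequence in Lemma 6.3. Theorem 5.5 completes the proof. $\square$

*Proof of Theorem 6.1.* Bounded values of $N$ are covered by enlarging $C$. For $x'\in B$ with $q(x')=q(x)$, write $h=x'-x$ and $\xi=N^rh$. By (3.2), $\|\xi\|\le C_*$.

(i) Put $\vartheta=N^{-1/(16rd)}$. We first prove that

$$\mathbb P\big(\operatorname{Err}_N(x)>d\vartheta N^{-r}\big)\le N^{-c}. \tag{6.1}$$

For a proper subspace $X\subset\mathbb R^d$, the function $t\mapsto\operatorname{dist}(G(t),X)$ is Lipschitz, vanishes at $0$, and has maximum at least $c$. These bounds are uniform in $X$. The function therefore lies in $[\vartheta,2\vartheta]$ on a set of measure at least $c\vartheta$. By Lemma 2.5, we can successively choose $N^{-1/8}$-regular times $t_1,\dots,t_d$ with

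$$d_i:=\operatorname{dist}\big(G(t_i),\operatorname{span}\{G(t_j):j<i\}\big)\in[\vartheta,2\vartheta].$$

Let $\xi_1,\dots,\xi_d$ be the coordinates of $\xi$ in the associated Gram–Schmidt basis. Then

$$\langle\xi,G(t_i)\rangle=d_i\xi_i+\mathcal O\Big(\sum_{j<i}|\xi_j|\Big).$$

If $\|\xi\|>d\vartheta$, there is a first index $i$ with $|\xi_i|>\vartheta^{2(d-i)+1}$. For this index the error term is $\mathcal O(\vartheta^{2(d-i)+3})$, and so

$$\tfrac12N^{-1/8}\le\tfrac12\vartheta^{2d}\le|\langle\xi,G(t_i)\rangle|\le C\vartheta .$$

By (2.1), $x\in\mathcal D(\lfloor t_iN\rfloor,w,C_*)$ for a power of two $w\in[\frac18N^{-1/8},C\vartheta]$. There are $\mathcal O(\log N)$ such sets. By Lemma 6.4(a), each has probability at most $e^{C\sqrt{\log N}}\vartheta^c$. This proves (6.1).

(ii) Now choose times $t_1,\dots,t_d$ independent of $N$, which are not breakpoints, such that the $G(t_i)$ form a basis. In case (b), choose them to be turning. These conditions are open, so by Lemma 2.5 we may also assume that no $G_j(t_i)$ vanishes. With $n_i=\lfloor t_iN\rfloor$, (2.1) gives

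$$c\|\xi\|\le\max_i|\langle h,g^r_{n_i}\rangle|\le C\|\xi\|.$$

Let $w_*=TN^{-1/2}$ in case (a) and $w_*=T/N$ in case (b). We may assume that $T$ is large and, by (3.2), that $T\le C_*N$.

If $w_*<\|\xi\|\le d\vartheta$, then $x$ belongs to both $\mathcal D(n_i,w,C_*)$ and $\mathcal D(n_i,w,C'w)$ for some $i$ and some power of two $w\in[cw_*,C\vartheta]$. Summing the appropriate bound of Lemma 6.4 over $i$ and $w$ gives probability at most

$$e^{C\sqrt{\log N}}(\vartheta^c+T^{-c}).$$

Together with (6.1) and $T\le C_*N$, this proves the theorem after decreasing $c$. $\square$

## 7. Optimality and mean error

The lower bound is a cell count of the kind used by Thao and Vetterli [18].

**Theorem 7.1.** *Let $E$ be a frame path, and let an $r$th order polyhedral scheme be stable on $B$. Then $q$ takes at most $CN^{(r+1)d}$ values on $B$. Consequently, for every decoder and every $\varepsilon>0$,*

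$$\mathbb P\big(\|x-\tilde x\|\le\varepsilon N^{-r-1}\big)\le C\varepsilon^d .$$

*Proof.* Cover $B$ by $\mathcal O(N^{rd})$ cubes of side $N^{-r}$. On one cube, each $z_n(x)$ varies by $\mathcal O(1)$. So for each $n$, only $\mathcal O(1)$ vectors $k$ can satisfy $z_n(x)-k\in\Omega$. Compose the affine functions that determine $\rho$ with the corresponding maps $x\mapsto z_n(x)-k$. This gives $\mathcal O(N)$ affine functions on $\mathbb R^d$, which have $\mathcal O(N^d)$ sign patterns. By induction in (3.4), the sign pattern determines $q(x)$ for $x\in B$ in the cube.

This proves the count. The event in the statement is covered by one ball of radius $\varepsilon N^{-r-1}$ for each output. $\square$

The proof also shows how the Sobolev dual leads to a consistent estimate. It locates $x$ within $\mathcal O(1)$ of the cubes. One then needs to encode only $\mathcal O(N^d)$ trial points, one for each sign pattern that occurs in $B$.

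**Corollary 7.2.** *Under the hypotheses of Theorem 6.1, there are $c,C,p>0$ such that every consistent decoder satisfies*

$$\mathbb E\|x-\tilde x\|^2\le CN^{-2r-c}.$$

*If the path is turning, then also*

$$cN^{-r-1}\le\big(\mathbb E\|x-\tilde x\|^p\big)^{1/p}\le N^{-r-1}e^{C\sqrt{\log N}},$$

*and the median error obeys the same two bounds.*

*Proof.* The first estimate follows from (3.2) and (6.1). The upper bounds in the second part follow from Theorem 6.1(b), with $p$ equal to half the exponent of $T^{-1}$ there. The lower bounds follow from Theorem 7.1 with a small fixed $\varepsilon$. $\square$

**Remark 7.3.** The exceptional set in Theorem 6.1 cannot be omitted. For the greedy rule with a sufficiently large integer alphabet, every $x$ with $\|x\|\le cN^{-r}$ has output zero. We do not know whether the factor $e^{C\sqrt{\log N}}$ can be removed for all stable polyhedral schemes. Rules with curved decision boundaries, and schemes with additional filter states such as those of [7], are not covered.

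## Appendix

We prove the two measure estimates used above. The first is an $L^2$ argument for strips, in the tradition of Córdoba [4].

*Proof of Lemma 5.3.* Let $\mu=|Z|/S^2$. Call a line $(a,b)\in Z$ *$W$-good* if $a+b\sigma\in Y_W(\sigma)$ for a set of $\sigma\in[0,1]$ of measure at least $\frac12$. Every line in $Z$ is $\frac12$-good, because $|b|\le S$.

(i) Let $S^{1/4}\le W\le\sqrt S$. We show that the lines in $Z$ that are not $W$-good have measure at most $C_2SW^2$, where $C_2\ge1$ is absolute.

Tile the plane by a grid of rectangles of size $(W/S)\times W$. In each tile that meets $[-1,2]\times[-S,3S]$ and is not contained in $U$, choose a point $(\sigma_h,p_h)\notin U$, and call it a hole. There are $\mathcal O(S^2/W^2)$ holes. Define

$$\psi=1_{[-4W,4W]}-4W\,1_{[-1,1]},\qquad X_h(a,b)=\psi(a+b\sigma_h-p_h).$$

Then $\int\psi=0$, and $X_h\in\{0,1\}$ on $Z$.

Let $(a,b)\in Z$ and $\sigma\in[0,1]$. If $a+b\sigma\notin Y_W(\sigma)$, there is a hole with $|\sigma_h-\sigma|\le2W/S$ and $|p_h-a-b\sigma|\le2W$. For this hole $X_h(a,b)=1$. Each hole accounts for a set of $\sigma$ of measure at most $4W/S$. Thus

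$$\sum_hX_h\ge\frac S{8W}\quad\text{on the lines in } Z\text{ that are not } W\text{-good}. \tag{A.1}$$

The function $\chi=\psi*\psi$ is supported in $[-8W,8W]$, has integral zero, and satisfies $\|\chi\|_{L^1}+\|\chi\|_{L^\infty}\le CW^2$. For two holes, write $\Delta\sigma=\sigma_h-\sigma_{h'}$ and $\Delta p=p_h-p_{h'}$. Then

$$I(h,h'):=\int_0^S\!\!\int_{\mathbb R}X_hX_{h'}\,da\,db=\int_0^S\chi(b\,\Delta\sigma-\Delta p)\,db .$$

Fix $h$. If $h'$ is in the same column of tiles or an adjacent one, then $I(h,h')=0$ unless $|\Delta p|\le10W$. This leaves $\mathcal O(1)$ holes, each contributing $\mathcal O(SW^2)$.

If $h'$ is $j\ge2$ columns away, then $|\Delta\sigma|\ge jW/(2S)$, so $|I(h,h')|\le CSW/j$. Since $\int\chi=0$, the integral vanishes unless $-\Delta p$ or $S\Delta\sigma-\Delta p$ lies in $[-8W,8W]$. This leaves $\mathcal O(1)$ holes in each column.

Hence $\sum_{h'}|I(h,h')|\le C(SW^2+SW\log S)\le CSW^2$. Summing over $h$ gives

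$$\int_0^S\!\!\int_{\mathbb R}\Big(\sum_hX_h\Big)^2da\,db\le CS^3 .$$

Chebyshev's inequality and (A.1) prove the claim.

(ii) If $\mu\ge8C_2S^{-1/2}$, let $W$ be the largest power of two with $2C_2W^2\le\mu S$. Then $S^{1/4}\le W\le\sqrt S$, and (i) applies. Otherwise let $W=\frac12$. In both cases the $W$-good lines have measure at least $|Z|/2$, and

$$\mu\le C(W^2/S)^{1/2}. \tag{A.2}$$

For a $W$-good line, consider the pairs $(\sigma,\sigma')\in[0,1]^2$ with $|\sigma-\sigma'|\ge\frac1{16}$, $a+b\sigma\in Y_W(\sigma)$ and $a+b\sigma'\in Y_W(\sigma')$. They have measure at least $\frac18$. For a fixed pair with $|\sigma-\sigma'|\ge\frac1{16}$, the lines satisfying the last two conditions have measure at most $16|Y_W(\sigma)||Y_W(\sigma')|$. Fubini's theorem gives

$$\sqrt\mu\le\frac{16}S\int_0^1|Y_W(\sigma)|\,d\sigma .$$

Multiplying by the square root of (A.2) proves the lemma. $\square$

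*Proof of Lemma 6.2.* We prove (i) for $x$ uniform in the doubled ball $2B$, which implies it for $B$. The density bound follows from $\|E(m/N)\|\ge c$.

Let $1\le j\le r$, and let $f$ be a fixed affine function of the coordinates $0,\dots,j-1$. Let $X$ be the set of $x\in\mathbb R^d$ for which some $v=z_m(x)-k$, $k\in\mathbb Z^r$, satisfies

$$|v^i|\le K+2\quad(0\le i\le j),\qquad|v^j-f(v^0,\dots,v^{j-1})|\le C\delta .$$

Put $h=g_m^j/\|g_m^j\|^2$. Since $m$ is good, $\|h\|\le CN^{-7/8}$. Along the segment $x+sh$, $0\le s\le1$, the coordinate $z_m^j$ moves at unit speed and the earlier coordinates move at speed $\mathcal O(N^{-7/8})$. So only $\mathcal O(1)$ choices of $(k^1,\dots,k^j)$ are relevant, and for each of them $v^j-f$ has derivative at least $\frac12$ in $s$. The set of $s\in[0,1]$ with $x+sh\in X$ therefore has measure $\mathcal O(\delta)$. For any semialgebraic set $Y$ it follows that

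$$|X\cap Y|=\int_{\mathbb R^d}\int_0^11_{X\cap Y}(x+sh)\,ds\,dx\le C\delta\,\big|Y-[0,1]h\big|. \tag{A.3}$$

If $z_m$ is not $\delta$-safe, some member of $\Lambda$ is $\mathcal O(\delta)$ at a lattice translate of $\bar z_m$ in $[-K-2,K+2]^r$. If this member involves only coordinate $0$, use the density bound. Otherwise solve for the last coordinate that it involves, and use (A.3) with $Y=2B$. This proves (i).

For (ii), take $j=r$ and $f=\varphi$. With $Y=B$ and $\delta\to0$, (A.3) gives the first assertion. Next let $Y$ be the set of $x\in B$ for which $z_m(x)$ is not $\delta$-safe. Every point of $Y-[0,1]h$ lies in $2B$, and at such a point $z_m$ is not $(\delta+CN^{-7/8})$-safe. Part (i) and (A.3) give the second assertion. $\square$
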